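# Sharp finite paintbox representations for edge-spreadable graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many networks are recorded one interaction at a time, as in a log of messages or transactions. Edge-exchangeable models [1–3] assume that reordering such a record leaves its distribution unchanged. Cai, Campbell, and Broderick [4, Theorem 3.2] showed that an infinite graph sequence is edge-exchangeable exactly when it has a *graph paintbox*, that is, when its edges are drawn independently from a latent random distribution. Campbell, Cai, and Broderick [5] and Crane and Dempsey [6] give extensions that cover hypergraphs.

These theorems require an infinite record and invariance under every reordering. Either requirement can be relaxed by classical means. If a record of $n$ edges is exchangeable, the sampling argument of Diaconis and Freedman [7] puts its first $k$ edges within total variation distance $k(k-1)/(2n)$ of a paintbox. If the record is infinite, Ryll-Nardzewski's theorem [8] lets us replace exchangeability by *spreadability*, which asks only that subrecords of equal length, kept in their original order, have the same distribution.

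Relaxing both requirements is harder, because a finite spreadable record can carry information in its order [9]. The closest work we know is that of Dodos, Tyros, and Valettas [10]. They approximate finite spreadable arrays over a finite alphabet by infinite spreadable arrays, with an iterated-exponential requirement on the size.

In this paper, we find the optimal error in the paintbox representation of a finite spreadable graph. For the first $k$ of $n$ edges, the worst-case distance to a paintbox is of order
$$\min\Big\{1,\ k\sqrt{\log(1+k^3/n)/n}\Big\}.$$
The upper bound holds for all $2\le k\le n$, with no assumption on degrees or on the number of vertices. The matching lower bound holds for all $n\ge k$ once $k$ exceeds a constant. Thus the error is of order $k^{5/2}/n$ when $n\ge k^3$, and for growing $k$ it vanishes exactly when $k=o(\sqrt{n/\log n})$. In particular, the bound $k^2/n$ from the exchangeable case does not extend to spreadable graphs. We prove the same result for hypergraphs with $r$ vertices per edge, with $k^{r+1}$ in place of $k^3$. Letting $n\to\infty$ recovers the theorem of [4].

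The main text presents the results and the extremal construction. Full proofs are in the appendices.

## 2 Edge spreadability

Fix $r\ge2$; ordinary multigraphs are the case $r=2$. Throughout, $c$ and $C$ are positive constants that depend only on $r$ and may change from line to line. We write $[n]=\{1,\dots,n\}$ and $d$ for the total variation distance between distributions.

Following [4], we label the edges and describe each vertex by the edges that contain it. A *graph* $G_n$ is then a *vertex allocation*: a multiset of nonempty subsets of $[n]$ in which each index occurs exactly $r$ times. For a tuple $t=(t_1,\dots,t_k)$ of distinct indices, $G_n[t]$ is obtained by keeping these edges, renaming $t_j$ as $j$, and discarding empty vertices. We set $G_k=G_n[(1,\dots,k)]$.

For example, let $r=2$ and let $G_3$ be equally likely to be
$$\{\{1\},\{1,2\},\{2,3\},\{3\}\}\qquad\text{or}\qquad\{\{1\},\{1,3\},\{3\},\{2\},\{2\}\}.$$
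Any two edges share one vertex with probability $1/2$ and are otherwise disjoint. So if an edge is lost, the distribution of what remains does not depend on which edge it was. Swapping labels 1 and 2, however, changes the distribution of $G_3$. This graph is spreadable but not exchangeable in the following sense.

**Definition 2.1.** A random graph $G_n$ is *edge-spreadable* if $G_n[t]\overset d=G_k$ for every $k\le n$ and every increasing $k$-tuple $t$. It is *edge-exchangeable* if this holds for all tuples of distinct indices. An infinite projective sequence $(G_n)_n$ has either property if every $G_n$ does.

Spreadable sequences of random variables are defined in the same way.

## 3 The finite paintbox representation

A paintbox specifies how likely each set of *regular* vertices is to appear in an edge. The remaining places in the edge are filled by *dust* vertices, which are never used again.

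**Definition 3.1.** A *paintbox* is a random probability measure $\mu$ on $\mathcal T=\{T\subset\mathbb N:|T|\le r\}$. It generates a graph sequence by

- drawing $T_1,T_2,\dots$ i.i.d. from $\mu$, given $\mu$, and
- letting edge $i$ join the vertices of $T_i$ and $r-|T_i|$ dust vertices of its own.

For $r=2$ this is the graph paintbox of [4], up to null sets. To see the correspondence, place disjoint open intervals of lengths $\mu(\{T\})$ in $(0,1)$. The sets $C_j,C_1',C_2'$ of [4] are the unions of the intervals with $j\in T$, $|T|=1$, and $T=\emptyset$, respectively.

Every finite graph has an *empirical paintbox*: enumerate its vertices and give mass $1/n$ to the vertex set of each edge. Let $\widehat G_k$ denote the first $k$ edges it generates. These are $k$ edges sampled from $G_n$ with replacement. Set
$$\rho(k,n)=\min\Big\{1,\ k\sqrt{\log(1+k^{r+1}/n)/n}\Big\}.$$

**Theorem 3.2.** *There are $c,C,k_0>0$, depending only on $r\ge2$, such that the following hold.*

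*(a) If $2\le k\le n$ and $G_n$ is edge-spreadable, then $d(G_k,\widehat G_k)\le C\rho(k,n)$.*

*(b) If $k_0\le k\le n$, there is an edge-spreadable $G_n$ such that $d(G_k,\Gamma)\ge c\rho(k,n)$ for every edge-exchangeable graph $\Gamma$ with $k$ edges. In particular, this holds for every $\Gamma$ generated by a paintbox.*

In the worst case, then, no paintbox improves on the empirical one by more than a constant factor. The theorem also determines how much of a spreadable graph a paintbox can describe.

**Corollary 3.3.** *Let $k=k(n)\le n$ tend to infinity. The supremum, over edge-spreadable $G_n$, of the distance from $G_k$ to the set of paintbox distributions tends to zero iff $k=o(\sqrt{n/\log n})$.*

The infinite representation is a limiting case. It can also be obtained from [5, 6, 8], but our derivation uses only Theorem 3.2(a) and compactness.

**Corollary 3.4.** *An infinite graph sequence is edge-spreadable iff it is edge-exchangeable iff its distribution is generated by a paintbox.*

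## 4 Graphs that remember their edge order

In this section, we construct the graphs used for Theorem 3.2(b). The starting point is a spreadable word in which two letters reveal something about which came first.

**Lemma 4.1.** *For integers $\ell\ge2$ and $1\le D\le\ell$, there is a spreadable sequence $Z_1,\dots,Z_\ell$ on an alphabet of size $\ell2^D$ with*
$$d\big((Z_1,Z_2),(Z_2,Z_1)\big)\ge c\sqrt{D/\ell}.$$

We write independent copies of this word along the edges at different vertices. Since vertices have no names, the graph must also contain enough structure to make the letters readable.

Let $k$ be large and suppose $\ell2^D\le k^{r-1}$, so that letters can be viewed as elements of $[k]^{r-1}$. Apart from dust, we use three kinds of vertices.

- There are $N=\lceil n/\ell\rceil$ *carriers*. Each holds an independent copy of the word.
- The *tags* are the pairs $(a,x)\in[r-1]\times[k]$. A letter $z$ is represented by its $r-1$ tags $(a,z_a)$.
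- The *core* consists of $M=\lceil(6rk)^{1/3}\rceil+2$ vertices. On it we fix a simple graph $K$, the complement of a tree made of three paths of lengths $1,2,M-4$ from a common vertex.

Since $\binom M3\ge rk$, we can assign a different triple of core vertices to each tag. An *anchor pair* consists of a tag and one vertex of its triple.

Draw $u_1,\dots,u_n$ without replacement from an urn holding $\ell$ copies of each carrier. The *data edge* at position $t$ joins $u_t$ to the tags of the next unused letter in the word of $u_t$. After all data edges have been formed, treat each position independently as follows:

- with probability $1/2$, keep its data edge;
- with probability $1/4$, replace it by a uniform edge of $K$;
- with probability $1/4$, replace it by a uniform anchor pair.

Each replacement is padded with $r-2$ new dust vertices. Call the result $G_n$.

When $k^2\ell/n$ is small, it is the order of the probability that two of the first $k$ edges share a carrier. The other edges then make their letters readable with constant probability, which gives the following bound.

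**Proposition 4.2.** *Suppose $k\ge k_0$, $2\le\ell\le n/(4k^2)$, $1\le D\le\ell$, and $\ell2^D\le k^{r-1}$. Then $G_n$ is edge-spreadable, and every edge-exchangeable $\Gamma$ with $k$ edges satisfies*
$$d(G_k,\Gamma)\ge c\,\frac{k^2\ell}{n}\sqrt{D/\ell}.$$

## 5 Conclusions and future directions

We have shown that the paintbox representation holds approximately for finite graphs under spreadability alone, and we have found the worst-case error up to constants for all $n\ge k\ge k_0$. We have not optimized the constants or $k_0$. The lower bound uses both a carrier and a tag in each data edge, so it does not apply to partitions, where $r=1$. It would also be useful to know which restrictions on a spreadable graph restore the exchangeable bound $k^2/n$.

## Appendix A Proof of Theorem 3.2(a)

We first condition on the two ends of the record so that $k$ further edges add little information. We then bound the effect of moving one edge, and finally combine $k$ such moves.

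### A.1 Prediction from the two ends

The conditioning and pigeonhole scheme below is adapted from information-theoretic proofs of finite de Finetti theorems [11, 12]; a martingale version appears in [10]. Here we smooth the entropy and begin with a long conditioning block, which removes the dependence on the alphabet size.

Let $X_1,\dots,X_n$ be a spreadable sequence in a finite set, with $n\ge8k$. For $m\le n/4$, let $W=W_m$ list its first $m$ and last $m$ terms. For $i\in[k]$, let $\Pr_i$ and $\mathbb E_i$ refer to the distribution of $(W,X,Y)$, where $X=X_{m+i}$ and $Y$ lists the other terms of $X_{m+1},\dots,X_{m+k}$ in order.

By spreadability, the distributions of $(W,X)$ and of $(W,Y)$ do not depend on $i$. For a set $A$ and $\beta>0$, define the following functions of $(W,Y)$:
$$q(A)=\Pr(X\in A\mid W),\qquad p_i(A)=\Pr\nolimits_i(X\in A\mid W,Y),\qquad \delta_i(A)=\frac{(p_i(A)-q(A))^2}{p_i(A)+q(A)+\beta}.$$

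**Lemma A.1.** *Let $\mathcal A$ be a finite indexed family of sets in which each point occurs at most $\kappa$ times, and put*
$$\eta_0=32\kappa\,\frac kn\log\Big(1+\frac{16}{n\beta}\Big).$$
*There is $m\le n/4$ such that $\mathbb E\sum_{A\in\mathcal A}\delta_i(A)\le\eta_0$ for all $i\in[k]$. For this $m$, all $i,i'\in[k]$, and all functions $f_A$ of $(W,Y)$ with $|f_A|\le B$,*
$$\Big|(\mathbb E_i-\mathbb E_{i'})\sum_A f_A\mathbf 1\{X\in A\}\Big|\le4\sqrt{\eta_0}\Big(\mathbb E\sum_Af_A^2\,(q(A)+\beta)\Big)^{1/2}+4B\eta_0.\tag{1}$$

*Proof.* Let $L=k\lfloor n/(8k)\rfloor$, so $n/16\le L\le n/8$. Fix $A$. Put $\xi_t=\mathbf 1\{X_t\in A\}$ and $\psi(x)=(x+\beta)\log(x+\beta)$. The variable $q_m=\mathbb E[\xi_t\mid W_m]$ is the same for all $m<t\le n-m$. Set $H_A(m)=\mathbb E\psi(q_m)$.

Suppose $m+k\le2L$. Choose $i-1$ indices in $(m,m+k]$, one index in $(m+k,n-m-k]$, and $k-i$ indices in $(n-m-k,n-m]$. Together with $W_m$, the corresponding terms form a copy of $(W,X,Y)$ under $\Pr_i$ in which $(W,Y)$ is a function of $W_{m+k}$. Jensen's inequality gives $\mathbb E\psi(p_i(A))\le H_A(m+k)$.

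Since $\psi''(x)=1/(x+\beta)$,
$$\psi(p)-\psi(q)-\psi'(q)(p-q)\ge\frac{(p-q)^2}{2(p+q+\beta)}.$$
As $\mathbb E[p_i(A)\mid W]=q(A)$, it follows that
$$\mathbb E\delta_i(A)\le2\big(H_A(m+k)-H_A(m)\big).\tag{2}$$

Next we bound the total increase of $H_A$. Let $V$ be the average of $\xi_1,\dots,\xi_L$, and let $U$ be the average of $\xi_{2L+1},\dots,\xi_{3L}$. Then $q_{2L}=\mathbb E[U\mid W_{2L}]$, so
$$H_A(2L)\le\mathbb E\psi(U)=\mathbb E\psi(V).$$
Since $V$ is a function of $W_L$, convexity also gives
$$H_A(L)\ge\mathbb E\psi(V)+\mathbb E[\psi'(V)(\xi_{L+1}-V)].$$

The binary sequence $(\xi_t)$ is exchangeable. Indeed, the moments $\mathbb E\prod_{t\in I}\xi_t$ determine its distribution and depend only on $|I|$. Using exchangeability within $[L]$, and then swapping $1$ with $L+1$, we obtain
$$\begin{aligned}
H_A(2L)-H_A(L)&\le\mathbb E[\psi'(V)(\xi_1-\xi_{L+1})]\\
&=\mathbb E\Big[\xi_{L+1}\Big(\psi'\big(V+\tfrac{\xi_{L+1}-\xi_1}{L}\big)-\psi'(V)\Big)\Big]\\
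&\le\Pr(X_1\in A)\log\Big(1+\frac1{L\beta}\Big).
\end{aligned}$$
Sum over $A$. One of the $L/k$ values $m=L,L+k,\dots,2L-k$ then satisfies $\sum_A(H_A(m+k)-H_A(m))\le\eta_0/2$. By (2), this proves the first claim.

For the second, abbreviate $p=p_i(A)$, $q=q(A)$, $\delta=\delta_i(A)$. We have
$$|p-q|=\sqrt{\delta(p+q+\beta)}\le\delta+(p+q+\beta)/4,$$
and therefore
$$3p\le5q+\beta+4\delta,\qquad 3q\le5p+\beta+4\delta.\tag{3}$$
The first inequality gives $p+q+\beta\le4(q+\beta+\delta)$, so $|p-q|\le2\sqrt{\delta(q+\beta)}+2\delta$. Apply this for both $i$ and $i'$, and use Cauchy–Schwarz to obtain (1). ∎

### A.2 Moving one edge

Let $G_n$ be edge-spreadable, and set
$$\eta=\frac kn\log\Big(1+\frac{k^{r+1}}n\Big).$$

**Lemma A.2.** *Suppose $k\ge2$ and $n\ge16k$. Let $t,t'$ be $k$-tuples of distinct indices whose entries, apart from the $j$th, are in the same relative order. For every function $\varphi$ on graphs with $|\varphi|\le1$,*
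$$\big|\mathbb E\varphi(G_n[t])-\mathbb E\varphi(G_n[t'])\big|\le C\sqrt\eta\,\big(\mathbb E\varphi(G_n[t'])^2\big)^{1/2}+C\big(\sqrt{\eta/k}+\eta\big).$$

*Proof.* We use random vertex names, as in Aldous [13] and in [5]. Give the vertices distinct names from $[rn]$ uniformly at random, and let $X_s$ be the set of names in edge $s$. The names in any restriction of $G_n$ are again uniform, so $X_1,\dots,X_n$ is a spreadable sequence of $r$-subsets of $[rn]$.

Let $i$ and $i'$ be the ranks of $t_j$ in $t$ and of $t'_j$ in $t'$. One fixed function of $(X,Y)$ has the distribution of $G_n[t]$ under $\Pr_i$ and that of $G_n[t']$ under $\Pr_{i'}$.

Let $S$ be the union of the edges in $Y$, so $|S|\le rk$. The resulting graph depends on $X$ only through $X\cap S$. For $T\subseteq S$ with $|T|\le r$, write $\varphi_Y(T)$ for the value of $\varphi$ when $X\cap S=T$. Put $v=\mathbb E_{i'}\varphi_Y(X\cap S)^2$.

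*Case 1: $n<k^r$.* Apply Lemma A.1 to the singletons $\{e\}$, where $e$ ranges over the $r$-subsets of $[rn]$, with $\beta=(rn)^{-r}/k$. Then $\eta_0\le C(k/n)\log k\le C\eta$.

Take $f_e=\varphi_Y(e\cap S)$. By (3), $q+\beta\le2(p_{i'}+\beta+\delta_{i'})$, so
$$\mathbb E\sum_ef_e^2(q(e)+\beta)\le C(v+1/k+\eta).\tag{4}$$
Now (1) gives the claim.

*Case 2: $n\ge k^r$.* Apply Lemma A.1 to the singletons with $\beta=k^{-r-1}$. Again $\eta_0\le C\eta$. Call $e$ *heavy* if $q(e)\ge\beta$ and *light* otherwise. This classification depends only on $W$.

Define
$$\widehat\varphi_Y(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\varphi_Y(T')\quad\text{if }T\subseteq S,$$
and $\widehat\varphi_Y(T)=0$ otherwise. Then $|\widehat\varphi_Y|\le2^r$, and Möbius inversion gives $\varphi_Y(X\cap S)=\sum_{T\subseteq X}\widehat\varphi_Y(T)$. We use this expansion only when $X$ is light:
$$\varphi_Y(X\cap S)=\sum_ef_e\mathbf 1\{X=e\}+\sum_{|T|<r}\widehat\varphi_Y(T)\mathbf 1\{X\in A_T\}.\tag{5}$$
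Here $f_e=\varphi_Y(e\cap S)$ for heavy $e$, $f_e=\widehat\varphi_Y(e)$ for light $e$, and $A_T$ is the set of light edges containing $T$.

Consider the first sum. For heavy $e$, (3) gives
$$q(e)+\beta\le2q(e)\le5p_{i'}(e)+4\delta_{i'}(e).$$
At most $(rk)^r$ light edges have $f_e\ne0$, and each has $q(e)+\beta\le2k^{-r-1}$. So (4) holds again, and (1) gives the required bound for this sum.

For the second sum, condition on $W$. The sets $A_T$ are now fixed, and $X_{m+1},\dots,X_{n-m}$ is a spreadable sequence of length at least $n/2\ge8k$. Apply Lemma A.1 to this sequence and the family $(A_T)_{|T|<r}$, with $\kappa=2^r$ and $\beta'=k^{1-r}$. The new pair $(X,Y)$ has the same conditional distribution as the old one, for each rank.

The new error parameter satisfies
$$\eta_0'\le Ck^r/n^2\le C\eta/k,$$
because $k^r/n\le\min\{1,k^{r+1}/n\}\le2\log(1+k^{r+1}/n)$. Writing $q'$ for the new conditional probabilities, we also have
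$$\sum_{|T|<r}\widehat\varphi_Y(T)^2\big(q'(A_T)+\beta'\big)\le4^r\big(2^r+r(rk)^{r-1}\beta'\big)\le C.$$
By (1), the conditional expectations of the second sum in (5) at ranks $i$ and $i'$ differ by at most $C(\sqrt{\eta/k}+\eta)$. Averaging over $W$ completes the proof. ∎

### A.3 Combining the moves

Adding $k$ copies of Lemma A.2 would lose a factor $\sqrt k$. We avoid this with a stopped version of the martingale argument for the Efron–Stein inequality [14]. For a measure $F$ on a finite set, write $F\varphi=\sum_gF(g)\varphi(g)$.

**Lemma A.3.** *Let $\theta=(\theta_1,\dots,\theta_k)$ have independent coordinates. Let $F_\theta$ be probability measures on a finite set, depending measurably on $\theta$, and put $Q=\mathbb EF_\theta$. Let $a,b\ge0$. Suppose that whenever $\theta'$ is obtained by resampling one coordinate, almost surely*
$$|F_\theta\varphi-F_{\theta'}\varphi|\le a(F_{\theta'}\varphi^2)^{1/2}+b\qquad\text{for all }|\varphi|\le1.$$
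*Then $\mathbb E\,d(F_\theta,Q)\le a\sqrt{2k}+2kb$.*

*Proof.* Let $\mathcal F_j=\sigma(\theta_1,\dots,\theta_j)$ and $Q_j=\mathbb E[F_\theta\mid\mathcal F_j]$. Resample coordinate $j$, condition on $\mathcal F_j$, and apply Jensen's inequality. This gives
$$|(Q_j-Q_{j-1})\varphi|\le a(Q_{j-1}\varphi^2)^{1/2}+b\tag{6}$$
for every $\mathcal F_j$-measurable $\varphi$ with $|\varphi|\le1$.

For each point $g$, let $\tau_g$ be the first $j$ with $Q_j(g)>2Q(g)$, or $\infty$ if there is none. Put
$$\Lambda(g)=Q_{\tau_g\wedge k}(g)-Q(g)=\sum_{j=1}^k\mathbf 1\{\tau_g\ge j\}(Q_j-Q_{j-1})(g).$$
If $\tau_g\le k$, then $\Lambda(g)>Q(g)$. Otherwise $\Lambda(g)=F_\theta(g)-Q(g)$. In both cases $(Q(g)-F_\theta(g))_+\le|\Lambda(g)|$, so $d(F_\theta,Q)\le\sum_g|\Lambda(g)|$.

Let $\chi(g)=\operatorname{sign}\Lambda(g)$ and $\chi_j(g)=\mathbb E[\chi(g)\mid\mathcal F_j]-\mathbb E[\chi(g)\mid\mathcal F_{j-1}]$. Then $|\chi_j|\le2$ and $\sum_j\mathbb E\chi_j(g)^2\le1$. By orthogonality of martingale differences,
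$$\mathbb E|\Lambda(g)|=\sum_j\mathbb E\big[\mathbf 1\{\tau_g\ge j\}\chi_j(g)(Q_j-Q_{j-1})(g)\big].$$
Sum over $g$ and apply (6) with $\varphi(g)=\mathbf 1\{\tau_g\ge j\}\chi_j(g)/2$. Since $Q_{j-1}(g)\le2Q(g)$ on $\{\tau_g\ge j\}$,
$$\sum_g\mathbb E|\Lambda(g)|\le a\sum_j\Big(2\sum_gQ(g)\,\mathbb E\chi_j(g)^2\Big)^{1/2}+2kb\le a\sqrt{2k}+2kb.\qquad∎$$

*Proof of Theorem 3.2(a).* Note that $\rho=\min\{1,\sqrt{k\eta}\}$ and
$$\min\{1,k^2/n\}^2\le(k^2/n)\min\{1,k^{r+1}/n\}\le2k\eta.\tag{7}$$
If $k\eta>1$ or $n<16k$, then $\rho\ge c$ and the claim is immediate. Assume otherwise.

Let $\theta_1,\dots,\theta_k$ be i.i.d. uniform on $(0,1)$. Let $F_\theta$ be the distribution of $G_n[t]$, where $t$ is the vector of ranks of $\theta$. The average $Q$ is invariant under permutations of edge labels, so $d(F_\theta,Q)=d(G_k,Q)$ almost surely. Lemmas A.2 and A.3 give
$$d(G_k,Q)\le C\big(\sqrt{k\eta}+k\eta\big)\le C\rho.$$

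By spreadability, $Q$ is the distribution of $k$ edges sampled from $G_n$ without replacement. Sampling with replacement repeats an index with probability at most $\binom k2/n$, and conditionally on no repeat it has distribution $Q$. Hence $d(Q,\widehat G_k)\le\min\{1,k^2/n\}\le C\rho$ by (7). ∎

## Appendix B Proof of Theorem 3.2(b)

### B.1 Proof of Lemma 4.1

We first find a tournament that is spectrally balanced in every ordering. The dyadic decomposition is in the spirit of Fernandez de la Vega's work on random tournaments [15].

We use the following standard bound [16, Theorem 4.4.5]. A matrix of independent uniform signs with at most $m$ rows and at most $m$ columns has operator norm at most $C(\sqrt m+x)$ with probability at least $1-2e^{-x^2}$, for every $x>0$.

Let $s$ be an antisymmetric $\ell\times\ell$ matrix with independent uniform signs above the diagonal. For each $m\le\ell$, there are at most $(e\ell/m)^{2m}$ pairs of disjoint sets $I,J\subseteq[\ell]$ of size at most $m$. Each submatrix $s_{I\times J}$ has independent entries. Taking $x^2=4m\log(e\ell/m)$, the total failure probability is at most $\sum_{m\ge1}2e^{-2m}<1$. We can therefore fix $s$ such that
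$$\|s_{I\times J}\|\le C\sqrt{m\log(e\ell/m)}\tag{8}$$
for all such $m,I,J$.

For an ordering $v=(v_1,\dots,v_\ell)$ of $[\ell]$, let $B^v$ be the *symmetric* matrix with zero diagonal and $B^v_{ij}=s(v_i,v_j)$ for $i<j$. Split its entries according to the highest binary digit $h$ at which $i-1$ and $j-1$ differ.

The part belonging to $h$ is block diagonal. Its blocks have the form $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$, where $A$ is covered by (8) with $m=2^h$. Hence, for every $v$,
$$\|B^v\|\le C\sum_{h\ge0:\,2^h<\ell}\sqrt{2^h\log(e\ell/2^h)}\le C_0\sqrt\ell,$$
where $C_0\ge1$ is an absolute constant. With $\varepsilon=1/(2C_0\sqrt\ell)$, all the matrices $\mathrm{Id}+\varepsilon B^v$ are positive definite.

Choose $v$ uniformly at random. Given $v$, draw $D$ independent centered Gaussian vectors with covariance $\mathrm{Id}+\varepsilon B^v$. Let $\sigma_i^a$ be the sign of coordinate $i$ of vector $a$, and set
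$$Z_i=(v_i,\sigma_i^1,\dots,\sigma_i^D).$$
Along any increasing tuple of indices, the $v_i$ form a uniform tuple of distinct elements. The corresponding covariance submatrix is a fixed function of that tuple of elements. So $(Z_i)$ is spreadable.

Two standard jointly Gaussian variables with correlation $x$ have sign correlation $(2/\pi)\arcsin x$. Thus the variables $s(v_1,v_2)\sigma_1^a\sigma_2^a$, $a\in[D]$, are i.i.d. signs with mean
$$\gamma=(2/\pi)\arcsin\varepsilon\in[2\varepsilon/\pi,\varepsilon].$$
Let $2j+1$ be the largest odd number not exceeding $D$, and take the majority of the first $2j+1$ of these signs. As a function of their common mean $x$, its expectation vanishes at $0$ and has derivative
$$(2j+1)\binom{2j}j4^{-j}(1-x^2)^j\ge c\sqrt D\qquad(0\le x\le\gamma),$$
since $D\gamma^2\le1/4$. The majority therefore has mean at least $c\sqrt{D/\ell}$. It changes sign when $Z_1$ and $Z_2$ are swapped, because $s$ is antisymmetric. This proves the lemma. ∎

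### B.2 Proof of Proposition 4.2

*Spreadability.* Restrict the data edges to an increasing tuple of positions. The carriers there have a distribution that depends only on the length of the tuple. Given all of $u_1,\dots,u_n$, each carrier contributes an ordered subsequence of its own word. These subsequences are independent, and their distributions depend only on their lengths. So the data edges are spreadable, and the i.i.d. replacements preserve this property.

*Reading the graph.* Call two vertices of $G_k$ adjacent if they lie in a common edge. The construction has these properties:

- A dust vertex has $r-1$ neighbors.
- A carrier is adjacent only to tags.
- Tags with the same first coordinate are not adjacent.
- A tag is adjacent to at most three core vertices.

Consequently, a clique containing a non-core vertex has at most $r+2$ vertices. Let $K'$ be the adjacency graph induced on the vertices that lie in an $(r+3)$-clique. Then $K'$ is a subgraph of $K$.

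For large $k$, every vertex of $K$ lies in an $(r+3)$-clique of $K$, since the complementary tree is bipartite with maximum degree three. Also $K$ has no nontrivial automorphism, since the three paths of the tree have different lengths. So $K'\cong K$ exactly when all edges of $K$ occur among the first $k$ positions. Call this event $\mathcal C$. On $\mathcal C$, the unique isomorphism identifies every core vertex correctly.

On $\mathcal C$, a non-core vertex with three core neighbors must be a tag, and those neighbors identify it. Let $\mathcal R$ be the set of letters for which every anchor pair of every one of their tags occurs among the first $k$ positions. Both $\mathcal C$ and $\mathcal R$ depend only on the replacements.

The kept data edges are the edges with no core vertex. Call such an edge *readable* if $r-1$ of its vertices are identified tags, or equivalently if its letter is in $\mathcal R$. Its letter and its carrier vertex can then be read from $G_k$. A *readable pair* consists of two readable edges with a common carrier that lies in no other edge. None of these recognition steps uses the edge labels.

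*A test function.* Let $\pi$ be the distribution of $(Z_1,Z_2)$, and put $h(z,z')=\operatorname{sign}(\pi(z,z')-\pi(z',z))$.

Suppose $g$ is an edge relabeling of a possible value of $G_k$, its core is identified, and it has exactly one readable pair. Set $f(g)=h(z,z')$, where $z,z'$ are the letters of that pair in order of edge label. In all other cases set $f(g)=0$.

Reversing the edge labels changes the sign of $f$. So $\mathbb Ef(\Gamma)=0$ for every edge-exchangeable $\Gamma$, and
$$d(G_k,\Gamma)\ge\tfrac12\mathbb Ef(G_k).\tag{9}$$

Condition on all carriers and replacements. Suppose $J\ge1$ carriers have exactly two kept data edges among the first $k$; if there are none, then $f=0$. The ordered letter pairs at these carriers are independent with distribution $\pi$. The conditional expectation of $f(G_k)$ is therefore
$$\mathbf 1_{\mathcal C}\;J\,\big(1-\pi(\mathcal R\times\mathcal R)\big)^{J-1}\cdot\frac12\sum_{z,z'\in\mathcal R}|\pi(z,z')-\pi(z',z)|,\tag{10}$$
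with $0^0=1$. This is nonnegative, so we may restrict attention to any event determined by the conditioning.

For $i<j\le k$, let $\mathcal E_{ij}$ be the event that $u_i=u_j$ is the only coincidence among $u_1,\dots,u_k$ and that both data edges are kept. These events are disjoint, and $J=1$ on each. Since $n\le N\ell\le2n$,
$$\Pr(u_i=u_j)=\frac{\ell-1}{N\ell-1}\ge\frac\ell{4n}.$$
Given $u_i=u_j$, reveal the other $k-2$ draws one at a time. The probability of a further coincidence is at most $k^2\ell/(n-k)\le1/2$. Hence $\Pr(\mathcal E_{ij})\ge\ell/(32n)$.

Now fix letters $z,z'$. Given $\mathcal E_{ij}$, the replacements at the other $k-2$ positions retain their independent distributions. At most $6(r-1)$ anchor pairs are needed for $z,z'\in\mathcal R$, and each has probability $1/(12(r-1)k)$ at each position.

For large $k$, we can assign each needed pair its own group of at least $k/(7r)$ positions. All of them then occur with probability at least a positive constant depending only on $r$. Meanwhile, the probability of missing an edge of $K$ is at most $M^2e^{-(k-2)/(4M^2)}$, which tends to zero. Thus, for $k\ge k_0$,
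$$\Pr(\mathcal C,\ z,z'\in\mathcal R\mid\mathcal E_{ij})\ge c.$$
Combining this with (10) and Lemma 4.1 gives
$$\mathbb Ef(G_k)\ge c\binom k2\frac\ell n\;d\big((Z_1,Z_2),(Z_2,Z_1)\big)\ge c\,\frac{k^2\ell}n\sqrt{D/\ell}.$$
The proposition follows from (9). ∎

### B.3 Choice of parameters

*Proof of Theorem 3.2(b).* Take $k_0\ge8$, and first suppose $n\ge8k^2$. Set $x=k^{r+1}/n$ and
$$\ell=\Big\lfloor\min\Big\{\frac n{4k^2},\frac{k^{r-1}}4\Big\}\Big\rfloor,\qquad D=\min\big\{\ell,\lfloor\log_2(k^{r-1}/\ell)\rfloor\big\}.$$
These values satisfy the hypotheses of Proposition 4.2.

If $x\le1$, then $\ell\ge k^{r-1}/8$. The proposition gives the lower bound $ck^{(r+3)/2}/n$, which is at least $c\rho$ because $\log(1+x)\le x$.

If $x>1$, then $n/(8k^2)\le\ell\le n/(4k^2)$ and $k^{r-1}/\ell\ge4x$. So $D\ge\min\{\ell,\log(1+x)\}$, and the lower bound is at least $c\sqrt{D/\ell}\ge c\rho$.

Finally, suppose $k\le n<8k^2$. Restrict the example with $8k^2$ edges to its first $n$ edges. This preserves spreadability and leaves $G_k$ unchanged. Since $\rho(k,8k^2)\ge c$, the claim follows. ∎

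## Appendix C Proofs of the corollaries

*Proof of Corollary 3.3.* Put $y=k^2/n$. By Theorem 3.2, the supremum tends to zero iff $y\log(1+k^{r-1}y)\to0$. This holds if $y\log k\to0$. If instead $y\ge\epsilon/\log k$ along a subsequence, for some $\epsilon>0$, then $y\log(1+k^{r-1}y)\ge\epsilon(r-1)-o(1)$ along it.

So the criterion is $k^2\log k=o(n)$. This is equivalent to $k^2\log n=o(n)$: both hold when $k\le n^{1/3}$, and otherwise the two logarithms are comparable. ∎

*Proof of Corollary 3.4.* A paintbox generates an edge-exchangeable sequence, and such a sequence is edge-spreadable. For the remaining implication, we use a compactness argument in the style of Kingman [17].

View $\mathcal T$ as a closed subset of $\{0,1\}^{\mathbb N}$. Let $\mathcal M$ be the weakly compact set of probability measures $\mu$ on $\mathcal T$ with $\mu\{T:j\in T\}\le r/j$ for every $j$.

For $\mu\in\mathcal M$, replace every occurrence of a vertex $j>J$ by new dust. This changes the first $k$ generated edges with probability at most
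$$\binom k2\sum_{j>J}\frac{r^2}{j^2}\le\frac{k^2r^2}J.$$
After the replacement, their distribution is a polynomial in the distribution of $T\cap[J]$, and so is continuous in $\mu$. By uniform approximation, the distribution of the first $k$ generated edges is continuous on $\mathcal M$.

Now let $(G_n)_n$ be edge-spreadable. Enumerating the vertices of $G_n$ by decreasing degree places its empirical paintbox in $\mathcal M$. Along a subsequence, these paintboxes converge in distribution to a random $\mu\in\mathcal M$. For fixed $k$ we have $\rho(k,n)\to0$. By Theorem 3.2(a) and continuity, $\mu$ generates the distribution of every $G_k$, and hence that of the whole sequence. ∎
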